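\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Arbitrarily fast variations of the control gain in linear active disturbance rejection control: beyond the circle criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $n$th order integrator chain, the constant errors in the control gain that linear active disturbance rejection control (ADRC) tolerates are described by a Hurwitz test. This paper asks how much of that range survives if the gain varies arbitrarily fast. Under two Hurwitz conditions on the observer coefficients, the question is shown to be equivalent to the stability of one scalar equation. If a filter formed from these coefficients has a nonnegative impulse response, an overshoot test gives exactly, for every $n$, the maximum range $(-1,\delta^*)$ of the relative gain error. For the bandwidth-parameterized observer, $\delta^*$ is strictly below the constant-gain limit, but both equal $1+\pi^2/(2n)+O(n^{-2})$. The circle criterion gives only $1+2/n$. The proof rests on a frequency-dependent integral quadratic constraint that needs no bound on the rate of variation.
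\end{abstract}

\section{Introduction}

Active disturbance rejection control (ADRC) estimates the unknown part of a plant by an extended state observer (ESO) and cancels it through the input \cite{Han}. An error in the control gain feeds this cancellation back into the quantity being estimated. The resulting loop is as fast as the observer, so a larger bandwidth does not weaken it.

For a constant error $b_\delta$ in the nominal gain $\bar b$, Chen, Huang and Zhao \cite{CHZ} showed that ADRC is well-performed if and only if a certain matrix is Hurwitz. A related condition for disturbance observers appears in \cite{ShimJo}. For the bandwidth-parameterized ESO \cite{Gao} and a plant of order $n\ge2$, the test is an instance of the secant condition \cite{ArcakSontag}:
\begin{equation}\label{secant}
-1<\frac{b_\delta}{\bar b}<\sec^{n+1}\frac{\pi}{n+1}.
\end{equation}
Other analyses use the small gain theorem \cite{FK} or the circle criterion \cite{BackShim,XueHuang}, which are insensitive to the speed at which the gain varies; see also \cite{FLR} for loops with an integrator. The circle criterion gives the range $(-1,1+2/n)$ of \cite{XueHuang}. The two ranges are tabulated side by side in \cite{CHZ}. For $n=2$ they are $(-1,8)$ and $(-1,2)$. The gap may be a real cost of time variation, or only a weakness of the circle criterion. This leads to the following question.

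\emph{How much of the constant-gain range does ADRC keep when the control gain varies arbitrarily fast?}

This is a problem of absolute stability in dimension $n+1$. In dimensions two and three, variational methods reduce such problems to periodic switching \cite{Barabanov,PR,BochiMorris}. For general switched systems that reduction fails from dimension four on \cite{Morris}. The arguments below use the structure of the ESO and work in every dimension. Under two Hurwitz conditions on the ESO (Assumption~\ref{A2}), the contributions are as follows.

(i). ADRC is well-performed for all measurable gains in a compact positive interval if and only if a scalar equation of order $n+1$ is uniformly exponentially stable.

(ii). If a filter formed from the ESO's coefficients has a nonnegative impulse response, the maximum range of the form $(-1,\delta^*)$ is determined exactly by one step response.

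(iii). A frequency condition that contains the circle criterion is proved. For the bandwidth-parameterized ESO with $n\ge2$ it leads to
\[
1+\frac{\pi^2}{2(n+10)}<\delta^*<\sec^{n+1}\frac{\pi}{n+1}.
\]
Thus fast variation always costs part of the range, but the fraction of the gap that it costs is $O(1/n)$.

Section II formulates the problem, and Section III states the results. Section IV evaluates them for low orders. Section V concludes, and the proofs are in the Appendix.

\section{Problem Formulation}

Consider the plant of \cite{CHZ} with a time-varying gain:
\begin{equation}\label{plant}
\dot X=AX+B\big(\bar b\rho(t)u+g(X,t)\big),\quad y=x_1,\quad t\ge0 .
\end{equation}
Here $X=[x_1~\cdots~x_n]^T$, $(A,B)$ is the chain of $n$ integrators, $\bar b\ne0$, and $\rho(t)=1+b_\delta(t)/\bar b$. The reference $R=[r~\cdots~r^{(n-1)}]^T$ satisfies $|r^{(i)}|\le\eta_r$ for $0\le i\le n$.

\begin{Assumption}\label{A1}
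The gain $\rho$ is measurable, with values in a compact interval $I\subset(0,\infty)$. The function $g$ is measurable in $t$ and locally Lipschitz in $X$ uniformly in $t$, and $|g(X,t)|\le\psi(X)$ for a continuous function $\psi$.
\end{Assumption}

The ESO is
\begin{equation}\label{ESO}
\left\{\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+\phi_i\omega_o^i(y-\hat x_1),\quad 1\le i<n,\\
\dot{\hat x}_n&=\hat f+\bar bu+\phi_n\omega_o^n(y-\hat x_1),\\
\dot{\hat f}&=\phi_{n+1}\omega_o^{n+1}(y-\hat x_1),
\end{aligned}\right.
\end{equation}
with $\omega_o\ge1$. Define
\[
Q(s)=s^n+\phi_1s^{n-1}+\dots+\phi_n,\qquad S(s)=\frac{sQ(s)}{\phi_{n+1}} .
\]

\begin{Assumption}\label{A2}
The polynomials $Q(s)$ and $P(s)=sQ(s)+\phi_{n+1}$ are Hurwitz.
\end{Assumption}

\begin{Remark}
The \emph{bandwidth-parameterized ESO} has $P(s)=(s+1)^{n+1}$. The roots of its $Q$ are $\zeta-1$ with $\zeta^{n+1}=1$ and $\zeta\neq1$, so Assumption~\ref{A2} holds.
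\end{Remark}

Fix $K$ such that $A_K=A-BK^T$ is Hurwitz. The input is $u=0$ for $t<t_u$, and for $t\ge t_u$ it is
\begin{equation}\label{control}
u=\frac{u_0-\hat f}{\bar b},\qquad u_0=-K^T(\hat X-R)+r^{(n)} .
\end{equation}
Let $A_1$ be the square matrix with first column $-[\phi_1~\cdots~\phi_{n+1}]^T$, ones on the superdiagonal and zeros elsewhere. Let $A_1^TP_1+P_1A_1=-\mathrm{Id}$. We take
\[
t_u=2n\|P_1\|\,\omega_o^{-1}\ln\omega_o .
\]
This is the waiting time of \cite{XueHuang,CHZ}, adjusted to allow $\hat x_1(0)\ne y(0)$. The ideal trajectory is given by
\[
\dot X^*=AX^*-BK^T(X^*-R)+Br^{(n)},\quad X^*(0)=X(0).
\]
The next definition is that of \cite{CHZ}, required uniformly over the uncertainties.

\begin{Definition}
The ADRC is \emph{well-performed on $I$} if, for all $\varepsilon>0$, $\psi$, $\eta_r$ and initial values, there is $\omega_o\ge1$ such that $\sup_{t\ge0}\|X-X^*\|\le\varepsilon$ for all admissible $\rho$, $g$ and $r$. The \emph{maximum range} of $b_\delta(t)/\bar b$ is $(-1,\delta^*)$, where $1+\delta^*$ is the supremum of those $\bar\rho$ for which the ADRC is well-performed on every compact interval $I\subset(0,\bar\rho]$.
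\end{Definition}

\section{Theoretical results}

Throughout, $D=d/dt$ and $a^\pm=\max\{\pm a,0\}$.

\subsection{Well-performed condition and transient performance}

Consider the scalar equation
\begin{equation}\label{fast}
S(D)z+\rho(t)z=0,
\end{equation}
with state $Z=[z~\dot z~\cdots~z^{(n)}]^T$. It is called \emph{uniformly exponentially stable on $I$} if there are $c,\sigma>0$ with $\|Z(t)\|\le ce^{-\sigma t}\|Z(0)\|$ for all solutions and all measurable $\rho$ with values in $I$.

\begin{Theorem}\label{T1}
Under Assumptions~\ref{A1}--\ref{A2}, the following are equivalent.

(S1). Equation (\ref{fast}) is uniformly exponentially stable on $I$.

(S2). The ADRC is well-performed on $I$.

\noindent In this case there are $\omega_o^*$ and $\eta_1$, independent of the admissible $\rho$, $g$ and $r$, such that
\begin{equation}\label{track}
\sup_{t\ge0}\|X-X^*\|\le\eta_1\frac{1+\ln\omega_o}{\omega_o},\qquad \omega_o\ge\omega_o^* .
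\end{equation}
\end{Theorem}

If $I$ is a point, (S1) is the Hurwitz condition of \cite{CHZ}. For a rapidly varying gain, $\hat f$ need not be close to the total disturbance. The bound (\ref{track}) still holds because the integral of the estimation error is small.

\begin{Remark}\label{R2}
Suppose that (\ref{fast}) has a Floquet multiplier outside the unit circle for some periodic $\rho$. Then the closed loop with the gain $\rho(\omega_ot)$ and $g=r=0$ is exponentially unstable for all large $\omega_o$; see the Appendix. All upper bounds on $\delta^*$ below come from such gains, so they do not rely on irregular disturbances.
\end{Remark}

\subsection{An exact overshoot test}

Let $h$ be the impulse response of $\phi_n/Q(s)$, so that $\int_0^\infty h=1$, and let $\kappa=\int_0^\infty h^-$. For a constant $\bar\rho>0$, let $\bar z$ solve (\ref{fast}) with $\rho\equiv\bar\rho$ and $Z(0)=[1~0~\cdots~0]^T$. Let $\bar t\in(0,\infty]$ be its first zero, and define
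\begin{equation}\label{J}
J(\bar\rho)=\frac{\phi_{n+1}\bar\rho}{\phi_n}\int_0^{\bar t}\bar z(t)\,dt .
\end{equation}
The signal $\bar z$ is the error after a unit step in the feedback loop around $\bar\rho/S$. If that loop is stable, the same expression integrated over $[0,\infty)$ equals $1$. Hence $J-1$ is the first overshoot of the integrated error.

\begin{Theorem}\label{T2}
Let Assumptions~\ref{A1}--\ref{A2} hold.

(a). If $J(\bar\rho)>2$, then for every small $\rho_->0$ some periodic switching between $\rho_-$ and $\bar\rho$ makes (\ref{fast}) exponentially unstable.

(b). If $h\ge0$ on $[0,\bar t)$ and $(1+2\kappa)J(\bar\rho)<2$, then the ADRC is well-performed on every compact $I\subset(0,\bar\rho]$.

(c). If $h\ge0$ on $[0,\infty)$, then the ADRC is well-performed on every compact $I\subset(0,\bar\rho]$ if and only if $J(\bar\rho)\le2$.
\end{Theorem}

Part (c) applies whenever $Q$ has only real roots, since $h$ is then a convolution of positive exponentials. For such observers, of any order, all variations of the gain are tolerated exactly when one overshoot is at most $100\%$.

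\begin{Remark}
Comparison with a test solution that starts from a constant history is the idea behind the $3/2$ theorem of Myshkis and Yorke \cite{Yorke} and its extensions to distributed delays \cite{Krisztin}. The constant $3/2$ is sharp over a class of delays. Theorem~\ref{T2}(c) is sharp for each fixed kernel $h$, with only the gain varying.
\end{Remark}

\subsection{A frequency condition beyond the circle criterion}

For the bandwidth-parameterized ESO with $n\ge2$, the kernel $h$ changes sign, and Theorem~\ref{T2}(b) loses accuracy as $n$ grows. High orders are treated by the following inequality, in which $z_\tau(t)=z(t+\tau)$.

\begin{Lemma}\label{L1}
Let $6\le\lambda<\pi^2$ and
\begin{equation}\label{Lambda}
\Lambda=\frac{\pi^2\lambda(\lambda-6)}{12(\pi^2-\lambda)} .
\end{equation}
For every real $z\in H^1(\mathbb R)$ and every $\tau>0$,
\begin{equation}\label{key}
(\lambda+4\Lambda)\int(zz_\tau)^-\le\tau^2\int\dot z^2+\Lambda\int(z_\tau-z)^2 .
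\end{equation}
\end{Lemma}

The lemma quantifies the fact that a real signal must vanish in order to change sign. A long stretch of $\sin(\pi t/\tau)$ shows that (\ref{key}) fails for $\lambda>\pi^2$, whatever $\Lambda$ is.

If $0\le\rho(t)\le\bar\rho$, then $-\rho zz_\tau\le\bar\rho(zz_\tau)^-$. Hence (\ref{key}) gives an integral quadratic constraint in the sense of \cite{MR}. Time shifts also occur in the multipliers of Zames and Falb \cite{ZF}, which are designed for monotone time-invariant nonlinearities. Here the gain is only bounded and measurable.

\begin{Theorem}\label{T3}
Let Assumptions~\ref{A1}--\ref{A2} hold, and let $(\lambda,\Lambda)$ be as in Lemma~\ref{L1}. Suppose that there are $\theta\ge0$ and $\tau>0$ such that, for all real $\nu$,
\begin{multline}\label{FDI}
|S(\ii\nu)|^2+\bar\rho\re S(\ii\nu)+\theta\re\big[S(\ii\nu)e^{-\ii\nu\tau}\big]\\
\ge\theta\bar\rho\,\frac{\tau^2\nu^2+2\Lambda(1-\cos\nu\tau)}{\lambda+4\Lambda}.
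\end{multline}
Then the ADRC is well-performed on every compact $I\subset(0,\bar\rho)$.
\end{Theorem}

For $\theta=0$, (\ref{FDI}) is the circle criterion. For the bandwidth-parameterized ESO, its terms of order $\nu^2$ then force $\bar\rho\le2+2/n$. So that criterion cannot give more than $(-1,1+2/n)$. A positive $\theta$ removes this obstruction.

\begin{Theorem}\label{T4}
Consider the bandwidth-parameterized ESO with $n\ge2$, under Assumption~\ref{A1}. Put $N=n+1$, and let $\lambda_n\in(6,\pi^2)$ solve $\pi^2\lambda(\lambda-6)=6N(\pi^2-\lambda)$. Then
\begin{equation}\label{bounds}
1+\frac{\pi^2}{2(n+10)}<1+\frac{2\lambda_n}{4N+\lambda_n}\le\delta^*<\sec^{N}\frac{\pi}{N}.
\end{equation}
In particular,
\[
\delta^*=1+\frac{\pi^2}{2n}+O(n^{-2}).
\]
The second expression in (\ref{bounds}) exceeds $1+2/n$ for all $n\ge4$.
\end{Theorem}

The gap between $1+2/n$ and the limit in (\ref{secant}) has order $1/n$. By Theorem~\ref{T4}, only a part of size $O(n^{-2})$ is lost to time variation.

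\section{Numerical examples}

This section evaluates Theorem~\ref{T2} for the bandwidth-parameterized ESO. The decimals are rounded values of the explicit formulas below. Put $\delta=\bar\rho-1$ and $N=n+1$.

For $n=1$ we have $h=2e^{-2t}\ge0$, and for $\delta>0$
\[
J=1+\frac{\sqrt{1+\delta}}{2}\exp\Big(-\frac{\pi-\arctan\sqrt\delta}{\sqrt\delta}\Big).
\]
Theorem~\ref{T2}(c) gives $\delta^*\approx11.18$, although every constant $\delta>-1$ is tolerated. This planar case is also covered by the classical theory \cite{PR}.

For general $n$, the function $e^t\bar z$ has $N$th derivative $-\delta e^t\bar z$, and $Q=\sum_{j=0}^n(s+1)^j$. Therefore
\[
(D+1)^j\bar z=e^{-t}\sum_{k\ge0}(-\delta)^{\lfloor(k+j)/N\rfloor}\frac{t^k}{k!},
\]
\[
J=1-\frac1N\sum_{j=0}^n(D+1)^j\bar z(\bar t),\quad
h=\sum_{\zeta^N=1}\zeta(\zeta-1)e^{(\zeta-1)t}.
\]
Table~\ref{data} checks the hypotheses of Theorem~\ref{T2}(b), with $t_h$ the first positive zero of $h$. For Theorem~\ref{T2}(a), one finds $J\approx2.007$ at $(n,\delta)=(2,5.1)$ and $J\approx2.001$ at $(n,\delta)=(3,3.6)$.

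\begin{table}[!t]
\centering\footnotesize
\caption{Data for Theorem~\ref{T2}(b).}\label{data}
\begin{tabular}{ccccccc}
\hline
$n$&$\delta$&$\bar t$&$t_h$&$\kappa$&$J$&$(1+2\kappa)J$\\ \hline
2&4.9&1.50&3.63&0.0044&1.971&1.99\\
3&3.1&2.58&3.94&0.0287&1.867&1.97\\
4&2.1&3.81&4.62&0.0740&1.714&1.97\\ \hline
\end{tabular}
\end{table}

\begin{table}[!t]
\centering\footnotesize
\caption{Upper end of the range of $b_\delta/\bar b$.}\label{ranges}
\begin{tabular}{lccccc}
\hline
$n$&1&2&3&4&5\\ \hline
Circle criterion&3&2&$5/3$&$3/2$&$7/5$\\
$\delta^*$, lower bound&11.17&4.9&3.1&2.1&1.46\\
$\delta^*$, upper bound&11.19&5.1&3.6&2.89&2.38\\
Constant gain&$\infty$&8&4&2.885&2.370\\ \hline
\end{tabular}
\end{table}

Table~\ref{ranges} collects the bounds, using (\ref{bounds}) for the remaining entries. Together with Theorem~\ref{T4}, it improves on $1+2/n$ for every $n$. The constant-gain value for $n=4$ is $\sec^5(\pi/5)$; it is printed as $4$ in \cite{CHZ}.

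The simulations in \cite{CHZ} take $n=2$, $\bar b=1$ and the two constant errors $b_\delta=-19/20$ and $b_\delta=7.5$. Each is tolerated. Now alternate them, for times $6/\omega_o$ and $1.25/\omega_o$ respectively. Then (\ref{fast}) has a Floquet multiplier near $-1.3$, and the loop is unstable for all large $\omega_o$.

The tuning law of \cite{CHZ} remains useful, because (\ref{fast}) depends on $\phi_{n+1}$ and $\rho$ only through their product. For $(\phi_1,\phi_2,\phi_3)=(3,3,0.5)$ we obtain $10.8\le\delta^*\le11.2$, against the constant-gain limit $17$.

\section{Conclusion}

The range of arbitrarily varying control gains that linear ADRC tolerates has been determined exactly when $\phi_n/Q$ has a nonnegative impulse response. For the bandwidth-parameterized ESO, it is strictly smaller than the constant-gain range and agrees with it up to $O(n^{-2})$. The exact value of $\delta^*$ for this ESO with $n\ge2$ is not determined here, and the lower bound in (\ref{bounds}) has not been optimized for moderate $n$.

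\section{Appendix}

{\bf Proof of Theorem~\ref{T1}.}
Write $\omega=\omega_o$. The letter $c$ denotes constants independent of $\omega$, $\rho$, $g$ and $r$. Define
\[
\xi_i=\omega^{n+1-i}(x_i-\hat x_i)\ \ (i\le n),\qquad \xi_{n+1}=z=-\hat f,
\]
and $\xi'=[\xi_1~\cdots~\xi_n]^T$. Then $\|X-\hat X\|\le\|\xi'\|/\omega$. Let $M(\rho)$ be $A_1$ with its entry $(n,n+1)$ replaced by $\rho$, and let $B_e=[B^T~0]^T$. For $t\ge t_u$,
\begin{equation}\label{xi}
\dot\xi=\omega\big(M(\rho)\xi+B_ed\big),\qquad \dot x_n=\rho z+d+u_0,
\end{equation}
where $d=g+(\rho-1)u_0$. For $t<t_u$, the first equation holds with $M(1)=A_1$ and $d=g$.

In the time scale $\omega t$ we have $\xi_1=-Dz/\phi_{n+1}$ and $\xi_{i+1}=D\xi_i+\phi_i\xi_1$ for $i<n$. So $\xi$ and $Z$ are related by a fixed invertible matrix, and the first equation in (\ref{xi}) becomes
\begin{equation}\label{forced}
S(D)z+\rho z=-d .
\end{equation}

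\textbf{Sufficiency $(S1\Rightarrow S2)$:}
Let $E=X-X^*$, and consider times before $\|E\|$ first reaches $1$. There $X$ and $g$ are bounded by $c$. We have $\|\xi(0)\|\le c\omega^n$ and $\|e^{A_1s}\|\le ce^{-s/(2\|P_1\|)}$. For large $\omega$ it follows that $\|E\|\le ct_u<1$ on $[0,t_u]$ and $\|\xi(t_u)\|\le c$.

For $t\ge t_u$ we have $|d|\le c+c\|\xi\|/\omega$. By (S1), $\sup\|\xi\|\le c+c\sup\|\xi\|/\omega$, with suprema over $[t_u,t]$. Hence $\|\xi\|\le c$ for large $\omega$.

The variable $\chi=\xi_n-\phi_nz/\phi_{n+1}$ satisfies $\dot\chi=\omega(\dot x_n-u_0)$. Thus $\tilde E=E-B\chi/\omega$ obeys
\[
\dot{\tilde E}=A_K\tilde E+A_KB\chi/\omega+BK^T(X-\hat X).
\]
The forcing is bounded by $c/\omega$, so $\|E\|\le c(t_u+1/\omega)$. For large $\omega$, $\|E\|$ never reaches $1$, and (\ref{track}) follows.

\textbf{Necessity $(S2\Rightarrow S1)$:}
Take $r=0$, $\psi\equiv1$ and zero initial values, so that $X^*=0$. If $\omega$ lies in a bounded set and $g\equiv1$, then $x_n(t)\ge t-\bar ct^2$ on $[0,1]$, with $\bar c$ depending only on that set. Hence the $\omega$ supplied by (S2) tends to infinity as $\varepsilon\to0$.

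Choose any $\rho$ and any measurable $d_0$ with $|d_0|\le1/2$. Set $g=0$ before $t_u$, so that all states vanish at $t_u$. Then run the loop with $g=d_0-(\rho-1)u_0$ until the first time $T$ at which $|u_0|\max_I|\rho-1|=1/2$, and set $g=0$ afterwards. Regarded as a function of $t$ alone, this $g$ is admissible. So $\|X\|\le\varepsilon$, and $d=d_0$ on $[t_u,T)$.

Let $A_Q$ be the leading $n\times n$ block of $A_1$. Its characteristic polynomial is $Q$, so it is Hurwitz. The vector $Y=\xi'/\omega-Bx_n$ satisfies
\[
\dot Y=\omega A_Q(Y+Bx_n)-Bu_0 .
\]
Therefore $\sup\|\xi'\|/\omega\le c\varepsilon+c\sup|u_0|/\omega$. Also $|u_0|\le\|K\|(\varepsilon+\|\xi'\|/\omega)$. For small $\varepsilon$ these give $|u_0|+\|\xi'\|/\omega\le c\varepsilon$, and so $T=\infty$.

Fix such an $\varepsilon$ and its $\omega$. Then $\xi'$ and $\dot z=-\omega\phi_{n+1}\xi_1$ are bounded. By (\ref{xi}), so is $\int_t^{t+1}\rho z$. Since $\min I>0$, $z$ is bounded. None of these bounds depends on $\rho$ or $d_0$. Thus the solutions of (\ref{forced}) that start at rest satisfy $\sup\|Z\|\le c\sup|d|$.

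Any state can be reached from rest in unit time along a polynomial $z$, with $|d|\le c\|Z\|$. Hence all solutions of (\ref{forced}) satisfy $\sup\|Z\|\le c(\|Z(0)\|+\sup|d|)$. Apply this first to a solution $z$ of (\ref{fast}), and then to $tz(t)$, for which
\[
(S(D)+\rho)(tz)=S'(D)z .
\]
We obtain $(1+t)\|Z(t)\|\le c\|Z(0)\|$. So $\|Z\|$ halves within a time independent of $\rho$, and (S1) follows. \hfill$\square$

{\bf Proof of Remark~\ref{R2}.}
Let $g=r=0$ and use the time scale $\omega t$. As $\omega\to\infty$, the coefficients of the linear system for $(X,\xi)$ converge uniformly to those of
\[
DX=0,\qquad D\xi=M(\rho)\xi-(\rho-1)B_eK^TX .
\]
The limiting monodromy matrix is block triangular and has the given multiplier as an eigenvalue. Continuity of eigenvalues gives the claim. \hfill$\square$

{\bf Proof of Theorem~\ref{T2}.}
Put $c_0=\phi_{n+1}/\phi_n$ and $m=Q(D)z/\phi_n$. Then (\ref{fast}) reads $\dot m=-c_0\rho z$.

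\textbf{Part (a):}
Along $\bar z$ we have $m(0)=1$, and $m(T_1)<-1$ for some finite $T_1$. For $\rho\equiv0$, $m$ is constant and $Z\to[m~0~\cdots~0]^T$, since $Q$ is Hurwitz. Apply $\bar\rho$ for time $T_1$ and then $0$ for time $T_2$. As $T_2\to\infty$, the monodromy matrix tends to a matrix with eigenvalue $m(T_1)$. So its spectral radius exceeds $1$ for some $T_2$, and this persists when $0$ is replaced by a small $\rho_-$. With Theorem~\ref{T1}, this also proves necessity in (c).

\textbf{Sufficiency in (b) and (c):}
Put $\gamma=1+2\kappa$, so that $\gamma J\le2$. Suppose that (S1) fails on a compact $I\subset(0,\bar\rho]$. Then for every $T$ some solution satisfies $\|Z(0)\|>\frac12\max_{[-T,0]}\|Z\|$. Otherwise the maxima of $\|Z\|$ over consecutive intervals of length $T$ would halve.

By the Arzel\`a--Ascoli theorem and weak$^*$ compactness of the gains, there is a nonzero solution with $Z$ bounded on $(-\infty,0]$. For this solution
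\[
z(t)=(h*m)(t)=\int_0^\infty h(s)m(t-s)\,ds,
\]
so $m\not\equiv0$. After scaling and taking a limit of translates, we may assume that $|m|\le1$ and $m(0)=-1$.

Let $w=1-m$. Then $0\le w\le2=w(0)$ and $z=1-h*w\le\gamma-h^+*w$. If $z(0)<0$, then $w$ would be strictly decreasing just before $0$, which is impossible. Hence
\begin{equation}\label{w}
\dot w\le c_0\bar\rho\,(\gamma-h^+*w)^+,\qquad (h^+*w)(0)\le\gamma .
\end{equation}

Define $H(t)=\gamma c_0\bar\rho\int_0^t\bar z$ for $t\ge0$, and $H(t)=0$ for $t\le0$. Extending $\bar z$ by $1$ to negative times shows that $\gamma\bar z=\gamma-h*H$. Since $h\ge0$ on $[0,\bar t)$,
\begin{equation}\label{H}
\dot H=c_0\bar\rho\,(\gamma-h^+*H)>0,\quad H<2\quad\text{on }(0,\bar t).
\end{equation}
We claim that for every $\sigma\in[0,\bar t)$,
\begin{equation}\label{slide}
w(t)\ge H(t+\sigma)\qquad\text{for all }t\le0 .
\end{equation}
This holds for $\sigma=0$, and it is a closed condition on $\sigma$. Whenever it holds, (\ref{w}) and (\ref{H}) give $\dot w(t)\le\dot H(t+\sigma)$ on $(-\sigma,0)$. Integrating backwards from $0$,
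\begin{equation}\label{gap}
w(t)-H(t+\sigma)\ge2-H(\sigma)>0,\quad -\sigma\le t\le0 .
\end{equation}
By continuity the difference stays positive on a slightly longer compact interval. So (\ref{slide}) holds for slightly larger $\sigma$, and the claim follows.

Now (\ref{w}), (\ref{slide}) and (\ref{gap}) give
\begin{equation}\label{final}
\gamma\ge(h^+*w)(0)\ge(h^+*H)(\sigma)+(2-H(\sigma))\int_0^\sigma h .
\end{equation}
Let $\sigma\to\bar t$. If $\bar t=\infty$, then $\gamma=1$ and the right side tends to $J+(2-J)=2$, a contradiction. If $\bar t<\infty$, it tends to $\gamma+(2-\gamma J)\int_0^{\bar t}h$. The integral is positive, because $h$ is analytic and not identically zero. This is a contradiction when $\gamma J<2$.

It remains to consider $\kappa=0$, $J=2$ and $\bar t<\infty$. Then $h>0$ almost everywhere, and equality in the limit of (\ref{final}) forces $w(t)=H(t+\bar t)$ for all $t\le0$. For $t<-\bar t$ this means $w=0$ and $z=1$, contrary to $\dot w=c_0\rho z>0$. So (S1) holds, and Theorem~\ref{T1} applies. \hfill$\square$

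{\bf Proof of Lemma~\ref{L1}.}
By scaling and density, assume that $\tau=1$ and that $z$ is compactly supported and piecewise linear with finitely many pieces. For $0<a<1$ put
\[
\Phi_0(a)=\frac{3(1-a)}{a},\qquad \Phi_1(a)=\pi^2\Big(\frac32-2a\Big),
\]
and let both functions vanish for $a\ge1$. Steps 1 and 2 show that, for every $T>0$ and every Lipschitz $v$ with $v(0)=v(T)=0$,
\begin{equation}\label{nodal}
\int_0^TV_jv^2\le\int_0^T\dot v^2,\quad V_j(a)=\Phi_j(a)+\Phi_j(T-a).
\end{equation}

\textbf{Step 1 ($j=0$):}
Let $\beta(a)=(1-a)^2(2+a)/(2a)$ on $(0,1]$, and $\beta=0$ afterwards. Then $\beta\ge0$, and on $(0,1)$
\[
-\beta'-\beta^2=\Phi_0+\tfrac14(1-a)^3(3+a)\ge\Phi_0 .
\]
Hence $G(a)=\beta(a)-\beta(T-a)$ satisfies
\[
-G'-G^2\ge V_0+2\beta(a)\beta(T-a)\ge V_0 .
\]
Since $Gv^2\to0$ at both ends, integration by parts gives $0\le\int(\dot v-Gv)^2=\int\dot v^2+\int(G'+G^2)v^2$. This proves (\ref{nodal}).

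\textbf{Step 2 ($j=1$):}
We use Wirtinger's inequalities $\pi^2\int_0^Tv^2\le T^2\int_0^T\dot v^2$ and $\pi^2\int_0^\ell v^2\le4\ell^2\int_0^\ell\dot v^2$. The second, together with $v(a)^2\le a\int_0^a\dot v^2$, gives
\begin{equation}\label{end}
\pi^2\!\int_0^\ell\!\Big(\frac12+2(\ell-a)\Big)v^2\le\Big(2\ell^2+\frac{\pi^2\ell^3}{3}\Big)\!\int_0^\ell\!\dot v^2 .
\end{equation}
Note also that $T^2(3-2T)=1-(T-1)^2(2T+1)$.

\emph{Case $T\le1$.} Here $V_1=\pi^2(3-2T)\le\pi^2/T^2$, and (\ref{nodal}) follows.

\emph{Case $T=1+\ell$ with $0<\ell\le1/2$.} Here $V_1$ is the constant $\pi^2(3-2T)\ge0$, plus the weight of (\ref{end}) on $(0,\ell)$, plus its mirror image on $(1,T)$. These two intervals are disjoint. So $\int V_1v^2$ is at most
\[
\Big(1-\ell^2(3+2\ell)+2\ell^2+\frac{\pi^2\ell^3}{3}\Big)\int\dot v^2\le\int\dot v^2 .
\]

\emph{Case $T>3/2$.} By symmetry it suffices to prove the inequality on $(0,T/2)$. Let $d_1$ and $d_2$ be the $L^2$ norms of $\dot v$ on $(0,1/2)$ and $(1/2,T/2)$. By (\ref{end}) with $\ell=1/2$, the first interval contributes at most $0.92d_1^2$.

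Let $\Psi(a)=\pi^2[(a-\frac12)(1-a)]^+$ and $W(a)=\Psi(a)-\Psi(T-a)$. On the second interval $V_1=W'$, and $W$ vanishes at both ends. Also $0\le W\le\Psi$ there, because $T-a\ge\max\{a,\frac32-a\}$. We have
\[
|v(a)|\le\frac{d_1}{\sqrt2}+d_2\sqrt{a-\tfrac12},\qquad \int\Psi^2=\frac{\pi^4}{960}<0.32^2,
\]
and $\int(a-\frac12)\Psi^2=\frac14\int\Psi^2$. Thus the second interval contributes
\[
-2\int Wv\dot v\le2\|\Psi v\|_2\,d_2\le0.46d_1d_2+0.32d_2^2,
\]
with the norm taken on that interval. The sum of the two contributions is at most $d_1^2+d_2^2$, since $0.46^2<4(0.08)(0.68)$.

\textbf{Step 3 (summation):}
Let $a_+(t)$ and $a_-(t)$ be the distances from $t$ to the next and the previous zero of $z$. Let $F$ be the set of $t$ for which $(t,t+1)$ contains a zero. Write $p=|z(t)|$ and $q=|z(t+1)|$. Sum (\ref{nodal}) over the components of $\{z\neq0\}$, and shift the terms with $a_-$ by one unit. This gives
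\begin{equation}\label{sum}
\int\dot z^2\ge\int_F\big[\Phi_j(a_+(t))p^2+\Phi_j(a_-(t+1))q^2\big]dt,
\end{equation}
where a term is read as zero if its factor $p$ or $q$ vanishes.

For $t\in F$, choose a zero $t+a$ with $0<a<1$. Since $\Phi_j$ decreases on $(0,1)$, the integrand is at least $\Phi_j(a)p^2+\Phi_j(1-a)q^2$. With $e=p-q$ and $k=(1-a)p-aq$, this quantity equals
\begin{align*}
6pq+\frac{3k^2}{a(1-a)}\ \ge\ 6pq+12k^2&\qquad(j=0),\\
\pi^2\big(pq-\tfrac12e^2+2ek\big)&\qquad(j=1).
\end{align*}
Combine the two with weights $1-\mu$ and $\mu=(\lambda-6)/(\pi^2-6)$, and minimize over $k$. The result is at least
\[
\lambda pq-\Big(\frac{\mu\pi^2}{2}+\frac{\mu^2\pi^4}{12(1-\mu)}\Big)e^2=\lambda pq-\Lambda e^2 .
\]
By the intermediate value theorem, $F$ contains $\{zz_1<0\}$. Hence (\ref{sum}) yields $\int\dot z^2\ge\lambda\int(zz_1)^--\Lambda\int e^2$. Finally $e^2=(z_1-z)^2-4(zz_1)^-$, which gives (\ref{key}). \hfill$\square$

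{\bf Proof of Theorem~\ref{T3}.}
Let $I=[\rho_-,\rho_+]\subset(0,\bar\rho)$. By decreasing $\rho_-$ we may assume that $S+\rho_-$ is Hurwitz, since $Q$ is Hurwitz and $S'(0)>0$.

Let $\mathcal H$ be the space of real $z\in H^{n+1}(\mathbb R)$ that vanish for $t\le0$. For $z\in\mathcal H$ put $v=S(D)z$. Plancherel's theorem, (\ref{FDI}) and Lemma~\ref{L1} give
\[
\int\big[v(v+\bar\rho z)+\theta vz_\tau-\theta\bar\rho(zz_\tau)^-\big]\ge0 .
\]
Write $v=e-\rho z$, where $\rho$ takes values in $I$. Since $-\rho zz_\tau\le\bar\rho(zz_\tau)^-$, we obtain
\[
\rho_-(\bar\rho-\rho_+)\|z\|_2^2\le(\bar\rho+\theta)\|e\|_2\|z\|_2+\|e\|_2^2 .
\]
So $\|z\|_2+\|S(D)z\|_2\le c\|e\|_2$. Hence
\begin{equation}\label{apriori}
\|z\|_{H^{n+1}}\le c\,\|(S(D)+\rho)z\|_2,\qquad z\in\mathcal H,
\end{equation}
with $c$ independent of $\rho$.

The operator $S(D)+\rho_-$ maps $\mathcal H$ onto $L^2(0,\infty)$. The bound (\ref{apriori}) holds along the whole segment of gains from $\rho_-$ to $\rho(\cdot)$. By the method of continuity, $S(D)+\rho$ is also onto.

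Now let $z$ solve (\ref{fast}) on $[0,\infty)$. Subtract its Taylor polynomial of degree $n$ at $0$, multiplied by a fixed smooth cutoff. The remainder starts at rest, and its forcing has $L^2$ norm at most $c\|Z(0)\|$. By uniqueness of solutions the remainder lies in $\mathcal H$. So (\ref{apriori}) gives $\|z\|_{H^{n+1}(0,\infty)}\le c\|Z(0)\|$.

By Sobolev's inequality, applied from any initial time, $\|Z(T)\|\le c\|Z(t)\|$ for $t\le T$. Therefore
\[
T\|Z(T)\|^2\le c\int_0^T\|Z\|^2\le c\|Z(0)\|^2 .
\]
This implies (S1), and Theorem~\ref{T1} applies. \hfill$\square$

{\bf Proof of Theorem~\ref{T4}.}
Here $S(s)=(s+1)^N-1$ with $N\ge3$.

\textbf{Lower bound:}
In Theorem~\ref{T3} take $\lambda=\lambda_n$, so that $\Lambda=N/2$, and
\[
\theta=2,\quad\tau=N,\quad\bar\rho=2+\alpha,\quad\alpha=\frac{2\lambda}{4N+\lambda}<2 .
\]
Then $\theta\bar\rho/(\lambda+4\Lambda)=(2-\alpha)/N$. By symmetry let $\nu\ge0$, and put
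\[
p=(1+\nu^2)^{N/2},\qquad \Delta=(1+\ii\nu)^N-e^{\ii N\nu}.
\]

We first show that $|\Delta|\le\sqrt2(p-1)$. With $\varphi=N(\nu-\arctan\nu)$,
\[
|\Delta|^2=(p-1)^2+2p(1-\cos\varphi).
\]
The function $\ln p-\varphi$ vanishes at $0$, has derivative $N\nu(1-\nu)/(1+\nu^2)$, and equals $N(\ln2-\sqrt3+\pi/3)>0$ at $\sqrt3$. So for $\nu\le\sqrt3$,
\[
2p(1-\cos\varphi)\le p\varphi^2\le p(\ln p)^2\le(p-1)^2 .
\]
For $\nu\ge\sqrt3$ we have $p\ge8$, and so $4p\le(p-1)^2$. This proves the bound on $\Delta$.

Next, with $S=S(\ii\nu)$,
\begin{align*}
|S|^2+\bar\rho\re S&=p^2-1+\alpha\re\Delta-\alpha(1-\cos N\nu),\\
2\re[Se^{-\ii N\nu}]&=p^2-1-|\Delta|^2+2(1-\cos N\nu).
\end{align*}
The right side of (\ref{FDI}) is $(2-\alpha)(N\nu^2+1-\cos N\nu)$. The cosines cancel, and the left side minus the right side is
\begin{align*}
&2(p^2-1)-|\Delta|^2+\alpha\re\Delta-(2-\alpha)N\nu^2\\
&\quad\ge(4-\sqrt2\alpha)(p-1)-(2-\alpha)N\nu^2\\
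&\quad\ge(2-\alpha)\big[2(p-1)-N\nu^2\big]\ge0,
\end{align*}
by Bernoulli's inequality. Hence $\delta^*\ge1+\alpha$.

The equation for $\lambda_n$ gives
\[
\frac1\alpha=\frac{2N}{\lambda}+\frac12=\frac{2N}{\pi^2}+\frac\lambda3-\frac32<\frac{2(N+9)}{\pi^2},
\]
which is the first inequality in (\ref{bounds}). If $n\ge4$, then $7\pi^2<6N(\pi^2-7)$, so $\lambda_n>7$. Thus $\alpha>14/(4n+11)>2/n$.

\textbf{Upper bound:}
Let $\rho_H=1+\sec^N(\pi/N)$. The roots of $S+\rho_H$ are $-1+\sec(\pi/N)e^{\ii\pi(2k+1)/N}$. Two of them are $\pm\ii\nu_0$, with $\nu_0=\tan(\pi/N)$, and the others have negative real part. Put $\Gamma=S'(\ii\nu_0)$, $q(s)=(S(s)+\rho_H)/(s-\ii\nu_0)$ and $a=q(D)z/\Gamma$. Along (\ref{fast}),
\[
\dot a=\ii\nu_0a+(\rho_H-\rho)z/\Gamma .
\]
On the real invariant plane belonging to $\pm\ii\nu_0$, $a$ is a complex coordinate and $z=2\re a$.

The argument of $\Gamma$ is $\pi-\pi/N$, so $\Gamma$ is not real. Hence this plane contains a state whose coordinate $a_0$ satisfies $\re(a_0)\re(\bar a_0/\Gamma)>0$. Start there with $\rho=1$. Then $|a|$ increases initially, so $|a(T_1)|=\beta|a_0|$ for some small $T_1$ and some $\beta>1$.

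Next apply $\rho_H$ for a time $T_2$ that rotates $a$ to $\beta a_0$. Such times form an arithmetic progression. As $T_2\to\infty$ along it, the monodromy matrix converges to a matrix with eigenvalue $\beta$. So its spectral radius exceeds $1$ for some $T_2$, and this persists when $\rho_H$ is slightly decreased. By Theorem~\ref{T1}, $1+\delta^*<\rho_H$.

Both outer terms of (\ref{bounds}) equal $1+\pi^2/(2n)+O(n^{-2})$, which completes the proof. \hfill$\square$

\end{document}
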